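# LIMITS OF SIZING IN FACTORIZED QUASI-NEWTON METHODS FOR NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sizing is meant to give a structured quasi-Newton method the speed of the Gauss-Newton method when the second order part of the Hessian vanishes at the solution. We study how far it can do so for the factorized Broyden class of Xu, Ma and Kong, with unit steps and the structured secant vector. At a regular zero residual solution, the Biggs factor keeps the quotients $Q_k=\|x_{k+1}-x^*\|/\|x_k-x^*\|^2$ bounded in mean square, so that $Q_k=O(\sqrt k)$. For every member of the convex class, a $C^\infty$ problem in four variables attains this growth along a subsequence, and hence the convergence is not Q-quadratic. For nonzero residuals we consider all deterministic rules with sizing factors in $[0,1]$. Any such rule that preserves the local linear convergence theorem of the unsized class has R-order one on a linear problem in three variables, for some arbitrarily accurate initial data. A switching rule that does not shrink the stored matrix avoids both limitations when the residuals have Lipschitz second derivatives.

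## 1. Introduction

We consider the minimization of

$$f(x)=\tfrac12\|r(x)\|^2,\qquad r=(r^1,\dots,r^m)^T:R^n\to R^m,\quad m\ge n. \tag{1}$$

If $A(x)$ is the Jacobian matrix of $r$, the gradient and the Hessian of $f$ are

$$g=A^Tr,\qquad G=A^TA+S,\qquad S=\sum_{i=1}^m r^i\nabla^2r^i. \tag{2}$$

The Gauss-Newton method omits $S$. For smooth residuals it converges Q-quadratically to a nondegenerate minimizer $x^*$ with $S(x^*)=0$, which means that the quotients

$$Q_k=\|x_{k+1}-x^*\|/\|x_k-x^*\|^2 \tag{3}$$

are bounded. The condition $S(x^*)=0$ holds when $r(x^*)=0$. It also holds when the nonzero residuals are linear or their curvatures cancel.

Yabe and Takahashi [10] approximate $G$ by $(A_k+L_k)^T(A_k+L_k)$ and update $L_k$. Xu, Ma and Kong [8] and Yabe and Yamaki [11] extended this to a Broyden-like class and proved local superlinear convergence. To compete with the Gauss-Newton method, $L_k$ is multiplied by a sizing factor before each update, an idea that goes back to Bartholomew-Biggs [1] and to Dennis, Gay and Welsch [3]. The method recommended in [8] uses the factor of [1], but the convergence theorems there concern only the unsized class.

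Quadratic convergence for zero residuals is known for differently constructed methods. These include the product structure methods of Huschens [5] (see also [9]), the scaled factorized family of Zhang, Chen and Deng [13], and hybrid methods that take Gauss-Newton steps [4,14]. To our knowledge the exact rate given by the Biggs factor has not been determined, and no lower bound covering all sizing rules is known.

Section 2 describes the methods. Section 3 proves that, at a regular zero residual solution, the Biggs factor gives $Q_1^2+\dots+Q_k^2=O(k)$ locally.

Section 4 shows that this is sharp. On a $C^\infty$ problem, with $L_1=0$, we obtain $\limsup Q_k/\sqrt k>0$. The closest examples that we know are those of Yuan [12] and of Liu, Li and Wen [6], for unstructured methods with exact line searches. As in [6], prescribed data are interpolated by a perturbation that is flat at the solution.

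Section 5 treats nonzero residuals. We prove that no deterministic rule with factors in $[0,1]$ can keep Theorem 4.2 of [8] and also guarantee a local R-order above one when $S(x^*)=0$. We then show that switching can do both.

The following assumptions are used throughout.

(A1): $r$ is twice continuously differentiable near $x^*$.

(A2): $g(x^*)=0$ and $G(x^*)$ is positive definite.

The 2-norm is written $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. The coordinate vectors are $i_1,i_2,\dots$, and $\xi_l=\xi_l(x)=i_l^Tx$. The constant $C$ may change from line to line. An iteration stops if it reaches a stationary point.

## 2. Sized Factorized Updating Formulae

Let $J$ have full column rank, and let $B=J^TJ$, $\delta^T\gamma>0$ and $d\in[0,1]$. The update of [8] is

$$U(J,\delta,\gamma)=J+(a-d)\frac{J\delta\gamma^T}{\delta^T\gamma}+b\frac{JB^{-1}\gamma\gamma^T}{\delta^T\gamma}-(1-d)\frac{J\delta\delta^TB}{\delta^TB\delta}. \tag{4}$$

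We take the nonnegative solution of the parameter equations of [8]. That is, $(a,b)$ is the positive multiple of $\big((1-d)/\delta^TB\delta,\ d/\delta^T\gamma\big)$ for which

$$a^2\delta^TB\delta+2ab\,\delta^T\gamma+b^2\gamma^TB^{-1}\gamma=\delta^T\gamma .$$

Put $v=\gamma-B\delta$. By [8, (34)], the matrix $B_+=U^TU$ satisfies

$$B_+-B=(1-d^2)\left(\frac{\gamma\gamma^T}{\delta^T\gamma}-\frac{B\delta\delta^TB}{\delta^TB\delta}\right)+d^2\left(\frac{v\gamma^T+\gamma v^T}{\delta^T\gamma}-\frac{(v^T\delta)\gamma\gamma^T}{(\delta^T\gamma)^2}\right). \tag{5}$$

Thus $d=0$ is the BFGS member and $d=1$ is the DFP member. The recommended method has $d=\frac12$.

The map $U$ is $C^\infty$ in $(J,\delta,\gamma,d)$. It is unchanged when $\delta$ and $\gamma$ are multiplied by the same nonzero number. If $v=0$, then $a=1-d$, $b=d$ and $U=J$.

Write $r_k=r(x_k)$, $A_k=A(x_k)$, $g_k=g(x_k)$ and $B_k=(A_k+L_k)^T(A_k+L_k)$. The sized method is

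$$x_{k+1}=x_k+\delta_k,\qquad B_k\delta_k=-g_k, \tag{6}$$

$$y_k=(A_{k+1}-A_k)^Tr_{k+1},\qquad \gamma_k=A_{k+1}^TA_{k+1}\delta_k+y_k, \tag{7}$$

$$\widehat J_k=A_{k+1}+\beta_kL_k,\qquad L_{k+1}=U(\widehat J_k,\delta_k,\gamma_k)-A_{k+1}. \tag{8}$$

We put $\widehat B_k=\widehat J_k^T\widehat J_k$. In Sections 3 and 4, $d$ is fixed and $\beta_k$ is the Biggs factor

$$\beta_k=\min\{r_{k+1}^Tr_k/r_k^Tr_k,\ 1\}. \tag{9}$$

The update (4) is invariant under affine changes of variables [8, Theorem 3.1]. Under such a change $\gamma_k$ transforms like a gradient, and (9) is unaffected. In the convergence proofs we may therefore assume $x^*=0$ and $G(x^*)=I$.

For a unit vector $e$ define

$$P_e=I-ee^T,\qquad \Pi(e,\omega)=\omega e^T+e\omega^T-(\omega^Te)ee^T.$$

Every symmetric matrix $E$ satisfies

$$E=P_eEP_e+\Pi(e,Ee),\qquad \|E\|_F^2=\|P_eEP_e\|_F^2+\|Ee\|^2+\|P_eEe\|^2. \tag{10}$$

**Lemma 2.1.** *Let $\delta=e$ be a unit vector. Suppose that $\|B-I\|\le\lambda$ and $\|\gamma-e\|\le\lambda$, with $\lambda$ sufficiently small. Then, uniformly in $d$,*

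$$\|U-J\|\le C\|v\|,\qquad B_+e=\gamma,\qquad \|P_e(B_+-B)P_e\|\le C\lambda\|v\|.$$

Proof: The first bound holds because $U$ is smooth and equals $J$ when $v=0$. The equation follows from (5). The vectors $P_e\gamma$ and $P_eBe$ are $O(\lambda)$ and differ by $P_ev$. The numbers $e^T\gamma$ and $e^TBe$ are $1+O(\lambda)$ and differ by $e^Tv$. Hence each bracket in (5) is $O(\lambda\|v\|)$ after multiplication by $P_e$ on both sides. ∎

## 3. Convergence Properties for Zero Residuals

**Theorem 3.1.** *Suppose that (A1) and (A2) hold and that $r(x^*)=0$. There are $\epsilon,C>0$ with the following property. If $x_1\ne x^*$ and $\|x_1-x^*\|+\|L_1\|\le\epsilon$, then (6)-(9) is well defined, converges at least R-quadratically to $x^*$, and satisfies*

$$\sum_{j=1}^kQ_j^2\le C\left(k+\frac{\|L_1\|^2}{\|x_1-x^*\|^2}\right),\qquad k=1,2,\dots \tag{11}$$

Proof: Near $x^*=0$, the number $\rho_k=\|r_k\|$ is comparable with $\|x_k\|$. Put

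$$\lambda_k=\rho_k+\|L_k\|,\qquad \Lambda_k=\lambda_k/\rho_k,\qquad F_k=B_k-A_k^TA_k,\qquad e_k=\delta_k/\|\delta_k\|.$$

Suppose that $x_k$ and $\lambda_k$ are small. Then $F_k$ and $B_k-I$ are $O(\lambda_k)$, and (6) gives

$$B_kx_{k+1}=F_kx_k+A_k^T(A_kx_k-r_k). \tag{12}$$

Hence $\rho_{k+1}\le C\lambda_k\rho_k$. Let $\mu_k=\Lambda_k\rho_{k+1}$, so that $\rho_{k+1}\le\mu_k\le C\lambda_k^2$. Since $|\beta_k|\le\rho_{k+1}/\rho_k$ and $A_{k+1}-A_k=O(\|\delta_k\|)=O(\rho_k)$, we have

$$\widehat B_k-A_{k+1}^TA_{k+1}=\beta_kF_k+O(\lambda_k\mu_k)=O(\mu_k),\qquad y_k=O(\rho_{k+1}\|\delta_k\|). \tag{13}$$

Lemma 2.1 therefore applies with $\lambda=O(\lambda_k)$ and $v=O(\mu_k)$. It gives $\lambda_{k+1}\le C\mu_k$, whence

$$\lambda_{k+1}\le C\lambda_k^2,\qquad \Lambda_{k+1}\le C\Lambda_k .$$

For small $\epsilon$, induction shows that the method is well defined and converges R-quadratically. It also shows that $\sum_k\lambda_k\Lambda_k^2\le C\Lambda_1^2$.

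Now let $E_k=F_k/\rho_k=O(\Lambda_k)$ and $P=P_{e_k}$. By (13) and Lemma 2.1,

$$E_{k+1}e_k=O(1),\qquad PE_{k+1}P=\chi_kPE_kP+O(\lambda_k\Lambda_k),$$

where $\chi_k=\beta_k\rho_k/\rho_{k+1}\in[-1,1]$. Applying (10) to $E_k$ and $E_{k+1}$ yields

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_ke_k\|^2+C+C\lambda_k\Lambda_k^2 .$$

Summation gives $\sum_{j\le k}\|E_je_j\|^2\le C(k+\Lambda_1^2)$. Finally, (12) can be written as $A_k^TA_kx_{k+1}=-F_k\delta_k+O(\rho_k^2)$. Hence $Q_k\le C(1+\|E_ke_k\|)$, and (11) follows. ∎

## 4. Failure of Quadratic Convergence

The inequality (11) allows one quotient to use a fixed fraction of the whole sum. To make this happen, we let the error turn slowly in a plane while $E_k$ grows in a direction that the steps hardly see. The error is then turned abruptly.

The example is a flat perturbation of

$$r^0(x)=\big(\xi_1(1-\xi_3),\ \ \xi_2(1-\xi_3),\ \ \xi_3+\tfrac12\xi_2^2,\ \ \xi_4\big)^T, \tag{14}$$

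whose Jacobian is denoted by $A^0$. Let $V=\mathrm{span}\{i_1,i_2\}$. For a unit vector $e\in V$,

$$r^0(\rho e)=\rho e+\rho^2h(e)i_3,\qquad A^0(\rho e)=I+\rho\big((i_2^Te)i_3i_2^T-ei_3^T\big),\qquad h(e)=\tfrac12(i_2^Te)^2.$$

Given unit vectors $e_0,e_1,\ldots\in V$, put $c_j=e_j^Te_{j+1}$ and $P_j=P_{e_j}$. Let $\nu_j$ be $e_j$ rotated in $V$ through $\pi/2$. Consider the model recurrence

$$E_0=0,\qquad E_{j+1}=c_jP_jE_jP_j+\Pi(e_j,-c_ji_3),\qquad w_j=E_je_j+h(e_j)i_3. \tag{15}$$

The vector $w_j$ will represent $x_{j+1}/\|x_j\|^2$. When it vanishes, a very small perturbation can choose the next direction.

**Lemma 4.1.** *There is $c_*>0$ such that, for arbitrarily large $K$, one can choose $e_0,\dots,e_K$ with $e_0=e_K=i_1$, $0<c_j<1$, and*

$$w_0=\dots=w_{K-1}=0,\qquad w_K=\varpi i_3,\qquad |\varpi|\ge c_*\sqrt K .$$

Proof: Write $e_j=i_1\cos\theta_j+i_2\sin\theta_j$, with $\theta_0=0$ and $\Delta_j=\theta_{j+1}-\theta_j$. By induction $E_j=u_ji_3^T+i_3u_j^T$, where $u_0=0$ and $u_{j+1}=c_j(P_ju_j-e_j)\in V$. With $p_j=u_j^T\nu_j$, $t=\tan\Delta_j$ and $h=\frac12\sin^2\theta_{j+1}$, this gives

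$$p_{j+1}=\frac{p_j+t}{1+t^2},\qquad w_{j+1}=\left(\frac{p_jt-1}{1+t^2}+h\right)i_3. \tag{16}$$

We have $w_0=0$. The choice $\tan\Delta_0=\sqrt2$ gives $w_1=0$ and $p_1=\sqrt2/3$.

If $p_j>0$, the bracket in (16) is negative at $t=0$ and nonnegative at $t=1/p_j$. So we can choose $\Delta_j\in(0,\pi/2)$ with $w_{j+1}=0$. Substituting $p_jt=1-h(1+t^2)$ in (16), we obtain

$$p_{j+1}=p_j+ht,\qquad p_{j+1}t=1-h\in[\tfrac12,1]. \tag{17}$$

Thus $p_j$ is nondecreasing, and $p_{j+1}^2-p_j^2\le2h(1-h)\le\frac12$. It follows that $\tan\Delta_j\ge(2j+2)^{-1/2}$, so $\theta_j$ is at least a positive multiple of $\sqrt j$.

Suppose that $p_j$ were bounded. By (17), the angles $\Delta_j$ would lie in a compact subinterval of $(0,\pi/2)$, while $\sin\theta_j\to0$. These statements are incompatible. Hence $p_j\to\infty$ and $\Delta_j\to0$. Comparison with $\int\sin^2\theta\,d\theta$ now gives

$$p_j\ge\tfrac12\sum_{l<j}\Delta_l\sin^2\theta_{l+1}=\big(\tfrac14+o(1)\big)\theta_j .$$

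There are arbitrarily large $K$ with $\theta_{K-1}\in[\pi/6,\pi/3]$ modulo $2\pi$. For such $K$, replace $e_K$ by $i_1$. Then (16), with $t=-\tan\theta_{K-1}$ and $h=0$, gives $|\varpi|\ge(\sqrt3/4)\,p_{K-1}$. ∎

The true iteration differs from (15) by terms that are not flat at the current iterate. The next lemma cancels them through the data at the two preceding iterates, on whose scale they are negligible. Within the lemma, iterates are numbered from $-1$.

**Lemma 4.2.** *Fix $e_0,\dots,e_K$ as in Lemma 4.1, an integer $N\ge3$, and a point $x_{-1}$ with $\xi_2(x_{-1})\neq0$. For small $\rho_0>0$, put $\rho_{j+1}=\rho_j^{N+2}$ and $x_j=\rho_je_j$. There are data $(r_j,A_j)$, $0\le j\le K$, and a matrix $\bar A=I+O(\rho_0)$ with $i_4^T\bar A=i_4^T$, such that the following hold.*

*(i) $\|r_j-r^0(x_j)\|+\|A_j-A^0(x_j)\|\le\rho_j^N$, and the left side is zero for $j=K$.*

*(ii) Suppose that the method has $L_{-1}=0$ and $A_{-1}=\bar A$ at $x_{-1}$, and steps to $x_0$. With these data it is well defined and visits $x_1,\dots,x_K$, and then $\rho_K^2\varpi i_3$.*

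Proof: At first regard $\rho_0,\kappa_0,\dots,\kappa_{K-1}$ as independent small parameters, and define $\rho_{j+1}=\kappa_j\rho_j^2$. Put $\rho_{-1}=\|x_{-1}\|$ and $e_{-1}=x_{-1}/\rho_{-1}$. Introduce small vectors $z_j,\omega_j\in R^4$ by

$$r_j=r^0(x_j)+\rho_j^2z_j,\qquad A_j=A^0(x_j)+\rho_je_{j+1}\omega_j^T,\qquad \bar A=A_0+\rho_{-1}e_0\omega_{-1}^T .$$

The terms containing $z_K$ and $\omega_K$ are omitted. The matrix $\bar A$ has the stated form.

Apply (7)-(9) along the prescribed points, starting from $L_{-1}=0$. Let $x_j^+$ be the point that (6) would produce from $x_j$. Define

$$s_j=\frac{r_j}{\rho_j}=e_j+\rho_j\big(h(e_j)i_3+z_j\big),\qquad H_j=\frac{L_j}{\rho_j},\qquad M_j=\frac{H_j+H_j^T}{\|s_j\|^2},\qquad W_j=\frac{x_j^+}{\rho_j^2}.$$

*Step 1: these quantities extend smoothly to a neighbourhood of the origin in all variables.*

The ratio $\rho_{j+1}/\rho_j$ is smooth and small, so the minimum in (9) is inactive for $j\ge0$. The quantities $\delta_j/\rho_j$ and $(A_{j+1}-A_j)/\rho_j$ are smooth, and the first is close to $-e_j$. Moreover

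$$\beta_jL_j=\rho_{j+1}\frac{s_{j+1}^Ts_j}{\|s_j\|^2}H_j,\qquad \frac{y_j}{\rho_j}=\rho_{j+1}\Big(\frac{A_{j+1}-A_j}{\rho_j}\Big)^Ts_{j+1},$$

where the first expression is read as zero for $j=-1$. By induction, $(\gamma_j-\widehat B_j\delta_j)/\rho_j$ is $\rho_{j+1}$ times a smooth function. Since $U-J$ is smooth and vanishes when $v=0$, the same is true of $L_{j+1}$. So $H_{j+1}$ is smooth. By (12), so is

$$W_j=B_j^{-1}\Big[(A_j^TH_j+H_j^TA_j+\rho_jH_j^TH_j)e_j+A_j^T\big(h(e_j)i_3+(\omega_j^Te_j)e_{j+1}-z_j\big)\Big].$$

In particular,

$$W_j=M_je_j+h(e_j)i_3+(\omega_j^Te_j)e_{j+1}-z_j\qquad\text{if }\rho_j=0. \tag{18}$$

As $\kappa_j\to0$, Lemma 2.1 applies with $\lambda\to0$ and $v=O(\rho_{j+1})$. Also $(B_{j+1}-A_{j+1}^TA_{j+1})/\rho_{j+1}-M_{j+1}\to0$. Using (10), we obtain

$$M_{j+1}=(e_{j+1}^Ts_j)P_jM_jP_j+\Pi(e_j,\omega_j-c_ji_3)\qquad\text{if }\kappa_j=0. \tag{19}$$

In the same way, $M_0=\Pi(e_{-1},\omega_{-1})$ if $\rho_0=0$. At the origin, therefore, $M_j=E_j$ and $W_j=w_j$.

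*Step 2: choice of $z_j$.*

For $j<K$ we impose

$$W_j=\kappa_je_{j+1}, \tag{20}$$

which says that $x_j^+=x_{j+1}$. At the origin $W_j=0$ and $\partial W_j/\partial z_j=-I$. The implicit function theorem therefore determines $z_0,z_1,\dots$ successively. Each $z_j$ is a locally unique smooth function of $\rho_0,\kappa_0,\dots,\kappa_j$ and $\omega_{-1},\dots,\omega_j$.

*Step 3: choice of $\omega_j$.*

Let

$$\Theta_j=(W_j,\ P_jM_j\nu_j)\in R^4\times e_j^\perp,$$

evaluated with $z_j=\omega_j=0$ and with $z_0,\dots,z_{j-1}$ given by Step 2. We show by induction that there are smooth functions $\omega_{-1},\dots,\omega_{j-1}$ of $(\rho_0,\kappa_0,\dots,\kappa_{j-1})$, zero at the origin, for which

$$\Theta_j=(w_j,\ P_jE_j\nu_j). \tag{21}$$

For $j=0$ take $\omega_{-1}=0$. Then $y_{-1}=0$ and $L_0=0$, and $W_0=0$ because $h(e_0)=0$.

Assume (21) for some $j<K$, and first take $\kappa_j=0$ and $\omega_j=0$. Since $w_j=0$, the solution of (20) is $z_j=0$. Hence $e_{j+1}^Ts_j=c_j$. By (19) and (21), $M_{j+1}$ agrees with $E_{j+1}$ on $V$. By (18), equation (21) then holds for $j+1$ whenever $\kappa_j=0$.

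To allow $\kappa_j\neq0$, add increments $\omega$ and $\omega'$ to $\omega_{j-1}$ and $\omega_j$. When all the scalar parameters vanish, (19) shows that $M_{j+1}$ changes by

$$D=c_jP_j\Pi(e_{j-1},\omega)P_j+\Pi(e_j,\omega').$$

Thus $De_j=\omega'$ and $P_jD\nu_j=c_jP_j\Pi(e_{j-1},\omega)\nu_j$.

The linear map $\omega\mapsto\Pi(e,\omega)\nu=(e^T\nu)P_e\omega+(\omega^T\nu)e$ is invertible when $e^T\nu\ne0$. Here $e_{j-1}^T\nu_j\neq0$: for $j\ge1$ because $0<c_{j-1}<1$, and for $j=0$ because $\xi_2(x_{-1})\ne0$. Hence $(De_j,P_jD\nu_j)$ can be prescribed arbitrarily.

For any orthonormal basis $e,\nu$ of $V$, the pair $(De,P_eD\nu)$ is a system of linear coordinates for the restriction to $V$ of a symmetric matrix $D$. So the derivative of $\Theta_{j+1}$ with respect to $(\omega,\omega')$ is onto at the origin. Restrict the increments to a complement of its kernel. The implicit function theorem gives smooth increments for which (21) holds for $j+1$. By uniqueness they vanish when $\kappa_j=0$. This completes the induction.

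*Step 4: size of the perturbations.*

Use the functions obtained for $j=K$, so that $W_K=\varpi i_3$. If $\kappa_j=\dots=\kappa_{K-1}=0$, all increments made from the $j$th induction step onward vanish, and then $\omega_j=z_j=0$. Consequently

$$\|\omega_j\|+\|z_j\|\le C\max_{l\ge j}|\kappa_l|,\qquad 0\le j<K.$$

Now put $\kappa_j=\rho_j^N$. The left side of (i) is at most $C\rho_j^{N+1}$, with $C$ independent of $\rho_0$. This proves (i) for small $\rho_0$. Statement (ii) follows from (20) and (21). ∎

**Theorem 4.3.** *For every $d\in[0,1]$ there is a $C^\infty$ map $r:R^4\to R^4$, with $r(0)=0$ and $A(0)=I$, that has the following property. There are starting points arbitrarily close to $0$ from which (6)-(9), with $L_1=0$, is well defined, converges to $0$, and satisfies*

$$\limsup_{k\to\infty}Q_k/\sqrt k>0 .$$

*In particular the convergence is not Q-quadratic, and $k^{-1}\sum_{j\le k}Q_j^p$ is unbounded for every $p>2$.*

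Proof: We prescribe the iterates and their data in stages $N=3,4,\dots$. Each stage begins at a point $q_1=ti_3$ with $0<|t|\le\frac14$. It consists of four points $q_1,\dots,q_4$, followed by the points $x_0,\dots,x_K$ of Lemma 4.2 with $x_{-1}=q_4$. We take $K$ larger than the number of all iterates preceding $x_0$. The next stage begins at $\rho_K^2\varpi i_3$.

Choose positive numbers $\alpha_2,\alpha_3,\alpha_4,\rho_0$ in this order, each sufficiently small in terms of everything chosen before it. Prescribe the following data.

| Point | Residual | Jacobian |
|---|---|---|
| $q_1=ti_3$ | $q_1-q_2$ | $A^0(q_1)=\mathrm{diag}(1-t,1-t,1,1)$ |
| $q_2=\alpha_2i_4$ | $(\alpha_2-\alpha_3)i_4$ | $\bar A$ |
| $q_3=q_2-(\alpha_2-\alpha_3)\bar A^{-1}i_4$ | $\bar A(q_3-q_4)$ | $\bar A$ |
| $q_4=\alpha_4i_4+\alpha_4^{N+1}i_2$ | $\bar A(q_4-x_0)$ | $\bar A$ |

We first check that $L=0$ at $q_1$. In the first stage this is the initial choice. In a later stage the preceding point has the form $\rho i_1$, with residual $\rho i_1$ and Jacobian $A^0(\rho i_1)$. The residual at $q_1$ lies in $\mathrm{span}\{i_3,i_4\}$, so $\beta=0$. The third and fourth rows of the two Jacobians agree, so $y=0$. Hence (8) gives $L=0$.

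The Gauss-Newton step from each point of the table leads to the next point, and from $q_4$ it leads to $x_0$. On the three steps from $q_1$ to $q_4$ we have $y=0$, where the first step uses $i_4^T\bar A=i_4^T$. So $L$ remains zero, these are the steps of the method, and Lemma 4.2 applies.

Note that $q_3=\alpha_3i_4+O(\rho_0)$. The deviations of the four rows of data from $(r^0,A^0)$ are respectively

$$\alpha_2,\qquad \alpha_3+O(\rho_0),\qquad O(\alpha_4+\rho_0),\qquad O(\alpha_4^{N+1}+\rho_0).$$

We can therefore arrange that the deviation at every point $x$ of stage $N$ is at most $\|x\|^N$. We can also arrange that each iterate has at most a quarter of the norm of its predecessor.

Number all the points consecutively as $x_1,x_2,\dots$, and denote the deviations of the residual and Jacobian by $\zeta_k$ and $Z_k$. Let $\phi$ be a $C^\infty$ function that equals $1$ for $\|x\|\le\frac14$ and $0$ for $\|x\|\ge\frac12$. Put

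$$r(x)=r^0(x)+\sum_k\phi\Big(\frac{x-x_k}{\|x_k\|}\Big)\big(\zeta_k+Z_k(x-x_k)\big). \tag{22}$$

The supports are disjoint and accumulate only at $0$. For each $l$, the derivatives of order $l$ of a term from stage $N$ are $O(\|x_k\|^{N-l})$, uniformly in $N$. So the sum is $C^\infty$, with all derivatives zero at $0$, and $r$ has the prescribed data.

The last point of a stage has index $k\le2K+1$, and there $Q_k=|\varpi|\ge c_*\sqrt K$. Finally, since $L=0$ at the first point of every stage, any of these points may serve as the starting point. ∎

In this example, all $B_k$ are close to $G(0)$ if the starting point is close to $0$, by the proof of Theorem 3.1. The unit steps then satisfy the line search conditions of [8]. A search that tries the unit step first therefore produces the same iterates.

## 5. General Sizing Rules

Near a solution with nonzero residual, the factor (9) tends to one even if $S(x^*)=0$. We now ask whether a better factor exists.

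By a *sizing rule* we mean any deterministic prescription of $\beta_k\in[0,1]$ and $d=d_k\in[0,1]$ in (6)-(8), in terms of $L_1$ and all the data $(r_j,A_j)$ with $j\le k+1$. No continuity is required. The rule may also restart with $L_{k+1}=0$, which we count as $\beta_k=0$.

Theorem 4.2 of [8] establishes the following property for the unsized class.

(L): There is a constant $M$ such that, for each $\theta\in(0,1)$, the following hold whenever $\|x_1-x^*\|$ and $\|B_1-G(x^*)\|$ are sufficiently small. The method is well defined, $\|x_{k+1}-x^*\|\le\theta\|x_k-x^*\|$ for all $k$, and $B_k$, $\widehat B_k$ and their inverses have norm at most $M$.

We use the linear problem

$$r(x)=(\xi_1,\xi_2,\xi_3,1)^T, \tag{23}$$

which the Gauss-Newton method solves in one step. Call a $4\times3$ matrix *split* if its last row is zero and its upper part is $\mathrm{diag}(L',\ell')$, with $L'$ of order two. If $J$ is split and $\delta,\gamma$ lie in the plane $\xi_3=0$, then (4) is split and has the same $(3,3)$ entry as $J$.

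Consider the initial data

$$x_1=t(i_1+i_2),\qquad L_1=\begin{pmatrix}\mathrm{diag}(-\eta,0,\ell)\\0\end{pmatrix},\qquad t,\eta,\ell>0. \tag{24}$$

The iterates stay in the plane $\xi_3=0$, and $L_k$ is split with $(3,3)$ entry $\ell\beta_1\cdots\beta_{k-1}$. The next lemma adapts to sized updates the kind of two-dimensional analysis used by Powell [7].

**Lemma 5.1.** *There is $\eta_0>0$ such that the following holds for every sizing rule applied to (23), (24) with $\eta\le\eta_0$. If $\beta_1\cdots\beta_{k-1}\ge\frac12$, then $x_{k+2}$ is well defined, $\|x_{j+1}\|\le\|x_j\|/10$ for $j\le k+1$, and*

$$\|x_{k+1}\|\ge\eta\,4^{-k}\|x_k\|>0. \tag{25}$$

Proof: All matrices in this proof are the blocks of order two. Since $\gamma_j=\delta_j$, we can write $I-B_j=\lambda_j\nu_j\nu_j^T$ with unit vectors $\nu_j$. Here $\nu_1=i_1$, $\eta\le\lambda_1\le2\eta$, and $\nu_{j+1}$ is orthogonal to $e_j=\delta_j/\|\delta_j\|$. Equations (5), (6) and (8) give

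$$x_{j+1}=-\frac{\lambda_j}{1-\lambda_j}(\nu_j^Tx_j)\nu_j,\qquad Z_j:=I-\widehat B_j=\beta_j\lambda_j\nu_j\nu_j^T+\beta_j(1-\beta_j)L_j^TL_j,$$

$$\lambda_{j+1}=\nu_{j+1}^TZ_j\nu_{j+1}+(1-d_j^2)\frac{(\nu_{j+1}^TZ_je_j)^2}{1-e_j^TZ_je_j}.$$

Let $\varphi_j\in[0,\pi/2]$ be the angle between the lines spanned by $x_j$ and $\nu_j$. Then $\varphi_1=\pi/4$. Since $x_{j+1}$ is parallel to $\nu_j$ and $\delta_j=-x_j+O(\lambda_j\|x_j\|)$,

$$\varphi_{j+1}=\pi/2-\varphi_j+O(\lambda_j),\qquad |\nu_{j+1}^T\nu_j|=\cos\varphi_{j+1}.$$

Put $\epsilon_j=(1-\beta_j)\|L_j\|^2$. As long as $\|L_j\|^2\le\eta$, $0<\lambda_j\le30\eta$ and $|\varphi_j-\pi/4|\le\pi/24$, we obtain for small $\eta$

$$\tfrac14\beta_j\lambda_j\le\lambda_{j+1}\le\tfrac45\lambda_j+2\epsilon_j,\qquad \|L_{j+1}\|\le\|L_j\|+C(\lambda_j+\epsilon_j).$$

The last inequality comes from Lemma 2.1.

The hypothesis gives $\sum_{j\le k}(1-\beta_j)\le1+\ln2<2$. So the partial sums of $\epsilon_j$ are at most $2\eta$, and those of $\lambda_j$ are at most $30\eta$. Hence $\|L_{j+1}\|$ and $|\varphi_{j+1}-\pi/4|$ are $O(\eta)$. For small $\eta_0$ the induction therefore continues through $j=k$, and gives the upper bounds on $\|x_{j+1}\|$. Finally $\lambda_k\ge\frac12\eta4^{1-k}$ and $\cos\varphi_k\ge\frac12$, which gives (25). ∎

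**Theorem 5.2.** *Suppose that a sizing rule has property (L) for every $C^\infty$ problem with $n=3$, $m=4$, at every solution with nonzero residual that satisfies (A2). Then, for the linear problem (23), there are initial data $(x_1,L_1)$ arbitrarily close to $(0,0)$ and a number $\eta>0$ such that*

$$\|x_{k+1}\|\ge\eta^k\,2^{-k(k+1)}\|x_1\|>0,\qquad k=1,2,\dots \tag{26}$$

*Thus the iterates converge with R-order one. Reaching accuracy $\epsilon$ takes at least a constant times $\sqrt{\log(1/\epsilon)}$ iterations as $\epsilon\to0$.*

Proof: Fix any $\ell\in(0,1]$. By Lemma 5.1, it suffices to find arbitrarily small $t,\eta$ in (24) for which all the products $\beta_1\cdots\beta_k$ are at least $\frac12$. Suppose instead that, for all sufficiently small $t$ and $\eta$, some product is less than $\frac12$. We construct a problem on which (L) fails.

Put $\sigma=(1+\ell)^2-1$ and

$$r^\sigma(x)=(\xi_1,\xi_2,\xi_3,\ 1+\tfrac12\sigma\xi_3^2)^T.$$

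This problem has the solution $0$, with Hessian $G^\sigma=\mathrm{diag}(1,1,(1+\ell)^2)$. On the plane $\xi_3=0$, its residual and Jacobian coincide with those of (23).

*One stage.* Fix $M\ge1$, and let $\theta=\theta(M,\ell)$ be a small number to be specified below. Suppose that the current problem equals $r^\sigma(x-\bar x)$ on a small ball about $\bar x$. Start in that ball from the translate of (24). The rule sees the same data as on (23). So there is a first index $k_0$ with $\beta_1\cdots\beta_{k_0-1}<\frac12$. The matrix $L_{k_0}$ is split, and $0\le(L_{k_0})_{33}<\ell/2$.

Let $R=\|x_{k_0}-\bar x\|$, which is positive by Lemma 5.1. With $\phi$ as in (22) and a small $\zeta>0$, replace the residual on $\|x-\bar x\|\le R/2$ by

$$r^\sigma\big(x-\bar x-\zeta\phi((x-\bar x)/R)\,i_3\big).$$

The data at $x_1,\dots,x_{k_0}$ are unchanged, and so is the point $x_{k_0+1}$. By Lemma 5.1, this point lies in the ball of radius $R/5$ about $\bar x'=\bar x+\zeta i_3$. On that ball the new residual is $r^\sigma(x-\bar x')$.

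We claim that the run violates one of the requirements in (L), with the constants $M,\theta$ and the solution $\bar x'$, after finitely many steps. Suppose that it does not. Move the origin to $\bar x'$; we may assume $\|x_{k_0}\|\le1$. Put

$$u_j=|\xi_3(x_j)|/\|x_j\|\le1,\qquad \ell_j=(L_j)_{33},$$

and let $\tau_j$ be the Frobenius distance from $L_j$ to the split matrices. Constants below depend only on $M$ and $\ell$.

For $j\ge k_0$, each of the following is $O(u_j+\theta u_{j+1})$:

- the third component of $\delta_j/\|\delta_j\|$;
- the vector $(\gamma_j-\delta_j)/\|\delta_j\|$;
- the difference between $A_{j+1}$ and the Jacobian of (23).

Compare (8) with the update of the nearest split matrix along the projection of $\delta_j$ on the plane $\xi_3=0$. Smoothness of $U$ and the bound $M$ give

$$\tau_{j+1}+|\ell_{j+1}-\beta_j\ell_j|\le C(\tau_j+u_j+\theta u_{j+1}). \tag{27}$$

If the bracket is not small, (27) follows from boundedness alone. It also holds at a restart.

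For $j>k_0$, the third row of (6) gives

$$(B_j)_{33}\,\xi_3(x_{j+1})=\big[(1+\ell_j)^2-(1+\ell)^2\big]\xi_3(x_j)+O\big((\tau_j+\theta u_j)\|x_j\|\big). \tag{28}$$

We prove by induction that, if $\theta$ is small enough,

$$u_j>0,\qquad \tau_j\le\sqrt\theta\,u_j,\qquad |\ell_j|\le\ell/2+\sqrt\theta\,u_j\qquad(j>k_0). \tag{29}$$

Both $x_{k_0}$ and $x_{k_0+1}$ have third coordinate $-\zeta$, so $0<u_{k_0}\le\theta u_{k_0+1}$. Since $\tau_{k_0}=0$, (27) gives (29) for $j=k_0+1$.

If (29) holds for $j$, then $|\ell_j|\le3\ell/4$, and the square bracket in (28) is at most $-\ell/2$. Hence $M|\xi_3(x_{j+1})|\ge(\ell/4)|\xi_3(x_j)|$, and so

$$u_j\le(4M/\ell)\,\theta\,u_{j+1}.$$

The right side of (27) is now at most $C\theta u_{j+1}$, and (29) follows for $j+1$. Taking also $\theta\le\ell/(8M)$, we find that $u_j$ at least doubles at every step. This contradicts $u_j\le1$ and proves the claim.

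The same induction shows that the iterates needed to exhibit the first violation all differ from $\bar x'$. We may therefore choose a small closed ball about $\bar x'$ that contains none of them. We choose it so small that the violation persists when $\bar x'$ is replaced by any point of the ball.

*All stages.* Begin with $r^\sigma$, and carry out each stage inside the ball left by the preceding one. Let the radii and the numbers $t,\eta$ tend to zero, and let $M$ take every positive integer value infinitely often. At stage $s$, take $\zeta$ so small that the change of residual has $C^s$ norm at most $2^{-s}$.

The residuals converge to a $C^\infty$ map $r$, and the centres converge to a point $x^*$. At $x^*$ the map $r$ has the same value and derivatives as $r^\sigma$ has at $0$. So (A2) holds, $r(x^*)\ne0$ and $G(x^*)=G^\sigma$.

The finite run of every stage is also a run on $r$, and the initial data of these runs satisfy $x_1\to x^*$ and $B_1\to G^\sigma$. For each $M$, infinitely many of them violate the requirements of (L) with $M$ and $\theta(M,\ell)$. Hence (L) fails, a contradiction. ∎

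The obstruction is that a scalar factor erases curvature in directions that the steps have not tested. It disappears if the stored matrix is set aside instead of being shrunk. Keeping two models and choosing between them is the idea of [3], and the following test gives the rates that we need.

Update $L_k$ by (7) and (8), with $\beta_k=1$ and fixed $d$, using the step actually taken. Take the Gauss-Newton step $p_k=-(A_k^TA_k)^{-1}g_k$ if it exists and

$$\|(B_k-A_k^TA_k)p_k\|\le t_k\|p_k\|. \tag{30}$$

Otherwise take the step (6). Put $t_1=\|g_1\|$. Put $t_{k+1}=t_k/2$ if $\|y_k\|>\|\delta_k\|^{3/2}$, and $t_{k+1}=t_k$ otherwise.

**Theorem 5.3.** *Suppose that (A2) holds and that $r$ has Lipschitz second derivatives near $x^*$. Then this method has property (L) and converges locally Q-superlinearly. If $S(x^*)=0$, all but finitely many steps are Gauss-Newton steps, and the convergence is Q-quadratic.*

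Proof: We use the bounded deterioration argument of [2]. Normalize $x^*=0$ and $G(x^*)=I$, which only replaces the norms in the tests by equivalent ones. Put $D_k=B_k-I$ and $e_k=\delta_k/\|\delta_k\|$.

Every step satisfies $B_k\delta_k+g_k=O(t_k\|\delta_k\|)$. So, while $x_k$, $D_k$ and $t_k$ are small,

$$\|x_{k+1}\|\le C(\|D_ke_k\|+t_k+\|x_k\|)\|x_k\|. \tag{31}$$

The term $t_k$ is absent for a step (6).

When $\gamma=\delta=e$ and $D=B-I$, formula (5) reads

$$B_+-I=P_eDP_e-(1-d^2)\frac{P_eDee^TDP_e}{e^TBe}.$$

By (10), $\|B_+-I\|_F^2\le\|D\|_F^2-\|De\|^2$ for small $D$. In the actual update, both $(\gamma_k-\delta_k)/\|\delta_k\|$ and $A_{k+1}-A_k$ are $O(\|x_k\|)$. Smoothness of $U$ therefore gives

$$\|D_{k+1}\|_F^2\le\|D_k\|_F^2-\|D_ke_k\|^2+C\|x_k\|.$$

Together with (31) and $t_k\le t_1=O(\|x_1\|)$, this proves (L) by induction. Summation then gives $D_ke_k\to0$.

By (31), the error ratios tend to zero along the steps (6), and along all steps if $t_k\to0$. If $t_k$ does not tend to zero, then $y_k=o(\|\delta_k\|)$, so $A_k^TA_k\delta_k=\delta_k+o(\|\delta_k\|)$. The ratios along the Gauss-Newton steps then tend to zero as well.

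Finally let $S(x^*)=0$. Then $A_k^TA_k=I+O(\|x_k\|)$ and $y_k=O(\|\delta_k\|^2)$, so $t_k$ is eventually a positive constant. Also $p_k=-x_k+O(\|x_k\|^2)=\delta_k+o(\|\delta_k\|)$. Since $D_ke_k\to0$, the left side of (30) is $o(\|p_k\|)$. So the test is passed for all large $k$, and then $x_{k+1}=x_k+p_k=O(\|x_k\|^2)$. ∎

## 6. Conclusion

Two limits on the sized factorized class (6)-(8) have been established. At a regular zero residual solution, the Biggs factor gives quadratic error quotients that are bounded in mean square. Neither the exponent two nor the resulting bound $Q_k=O(\sqrt k)$ can be improved, even for $C^\infty$ residuals and $L_1=0$. The loss is small, but it separates this method from the Q-quadratic methods of [5,13].

For nonzero residuals the loss is larger, and no deterministic choice of factors in $[0,1]$ removes it. A rule that keeps the local linear convergence theorem has R-order one on a linear problem, for suitable small nonzero $L_1$. The test (30) keeps that theorem and recovers the Gauss-Newton rate whenever $S(x^*)=0$.

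Both constructions use smooth functions that are not analytic. Whether Theorem 4.3 holds for analytic residuals, or in fewer than four variables, is not decided here.

## References

[1] M.C. Bartholomew-Biggs, The estimation of the Hessian matrix in nonlinear least squares problems with non-zero residuals, *Mathematical Programming*, 12 (1977), 67-80.

[2] C.G. Broyden, J.E. Dennis, Jr. and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *Journal of the Institute of Mathematics and its Applications*, 12 (1973), 223-245.

[3] J.E. Dennis, Jr., D.M. Gay and R.E. Welsch, An adaptive nonlinear least-squares algorithm, *ACM Transactions on Mathematical Software*, 7 (1981), 348-368.

[4] R. Fletcher and C. Xu, Hybrid methods for nonlinear least squares, *IMA Journal of Numerical Analysis*, 7 (1987), 371-389.

[5] J. Huschens, On the use of product structure in secant methods for nonlinear least squares problems, *SIAM Journal on Optimization*, 4 (1994), 108-129.

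[6] B. Liu, C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.

[7] M.J.D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, *Mathematical Programming*, 34 (1986), 34-47.

[8] C.X. Xu, X.F. Ma and M.Y. Kong, A class of factorized quasi-Newton methods for nonlinear least squares problems, *Journal of Computational Mathematics*, 14 (1996), 143-158.

[9] H. Yabe and H. Ogasawara, Quadratic and superlinear convergence of the Huschens method for nonlinear least squares problems, *Computational Optimization and Applications*, 10 (1998), 79-103.

[10] H. Yabe and T. Takahashi, Factorized quasi-Newton methods for nonlinear least squares problems, *Mathematical Programming*, 51 (1991), 75-100.

[11] H. Yabe and N. Yamaki, Convergence of a factorized Broyden-like family for nonlinear least squares problems, *SIAM Journal on Optimization*, 5 (1995), 770-791.

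[12] Y. Yuan, On the least Q-order of convergence of variable metric algorithms, *IMA Journal of Numerical Analysis*, 4 (1984), 233-239.

[13] J.Z. Zhang, L.H. Chen and N.Y. Deng, A family of scaled factorized Broyden-like methods for nonlinear least squares problems, *SIAM Journal on Optimization*, 10 (2000), 1163-1179.

[14] W. Zhou and X. Chen, Global convergence of a new hybrid Gauss-Newton structured BFGS method for nonlinear least squares problems, *SIAM Journal on Optimization*, 20 (2010), 2422-2441.
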